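\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\Ul}{\underline U}

\begin{document}

\title{Sharp Smoothness Thresholds for the Ray Asymptotics of Halfin-Whitt Type Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Zhen and Knessl found that, when the drift parameter $\beta$ is large, the transient density of the Halfin-Whitt diffusion has the ray form $Ge^{\beta^2F}$, with one phase transition curve and one exceptional point. We determine how far this extends when the linear restoring force is replaced by a $C^1$ force with slope between $1/2$ and $2$. The ray form holds at almost every time, for all such forces whose slope has modulus of continuity $\omega$, if and only if $\int_0^1\omega(h)^2h^{-2}dh<\infty$. The transition times are nowhere dense for all of them if and only if $\int_0^1\omega(h)h^{-3/2}dh<\infty$. In particular, an arbitrarily small $C^{1,1/2}$ perturbation of the Halfin-Whitt drift makes the transitions dense, and the limiting amplitude zero almost everywhere, in the region where the dominant rays have turned back. For $C^{1,\alpha}$ perturbations with $\alpha<1/2$ the amplitude in that region can decay like $\beta^{-(1-2\alpha)/(3+2\alpha)+o(1)}$, and no faster power is possible.
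\end{abstract}

\section{Introduction}

We study the density $p(x,t)$ of the diffusion
\begin{equation}\label{sde}
dX_d=-\beta\,v(X_d/\beta)\,dt+\sqrt2\,dW,\qquad X_d(0)=x_0>0,
\end{equation}
where $v$ equals $1$ on the positive axis, increases on the negative axis, and vanishes at $-1$. The choice $v_0(X)=1+\min(X,0)$ gives the process that Halfin and Whitt \cite{HW} obtained as a limit of the $M/M/m$ queue. Other choices model a total service rate that grows nonlinearly with the number of busy servers.

For $v=v_0$, van Leeuwaarden and Knessl \cite{LK} expressed the Laplace transform of $p$ through parabolic cylinder functions. Zhen and Knessl \cite{ZK} then took $\eps=\beta^{-2}\to0$, with $x=\beta X$ and $x_0=\beta X_0$, and found
\begin{equation}\label{ray}
p(x,t)\sim G(X,t)\,e^{F(X,t)/\eps},\qquad 0<G<\infty.
\end{equation}
Their exponent $F$ has a corner, or phase transition, along one curve. That curve ends at a cusp of the caustics, and the cusp is the only point where (\ref{ray}) fails. They recovered (\ref{ray}) a second time by geometrical optics. This second derivation uses no special functions and succeeds although $v_0$ has a corner. It is therefore natural to expect (\ref{ray}), apart from a small exceptional set, for every $v$ close to $v_0$.

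We show that this expectation is false, and we find exactly how much smoothness makes it true. The threshold lies at $3/2$ derivatives. The reason is that the travel time of a ray that turns back is a half-order integral of $1/v'$, while $G$ is governed by the derivative of the travel time. An isolated corner does little harm, but a milder roughness that is present everywhere is felt by every turning ray.

Formulas like (\ref{ray}) are classical for smooth coefficients and nondegenerate optimal paths; see Kifer \cite{Ki} and Deuschel et al.\ \cite{DFJV}. Grafke et al.\ \cite{GSV} compute $G$ for $C^2$ drifts from a Riccati equation that contains the second derivative of the drift. Other powers of the small parameter occur in heat kernels at conjugate points \cite{BBCN,NS}. They enlarge the amplitude and are confined to the cut locus, whereas ours reduce it throughout an open set. For irregular coefficients, logarithmic small-time asymptotics are proved in \cite{CFZ,WYZ}. Chen et al.\ \cite{CBTJ} examine a drift with one jump and its smoothing, and they too find competing direct and turning paths. We know of no earlier result that identifies the regularity needed for the amplitude.

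Several ideas are borrowed. We decompose the density according to the minimum of the path, following Cs\'aki, F\"oldes and Salminen \cite{CFS} (see also \cite{PY}). The Airy integral that then appears is familiar from Groeneboom \cite{Gr}. The dense transitions arise like the dense shocks of Burgers' equation with rough data \cite{Si,SAF}. Background on WKB estimates, Abel integrals and lacunary series is in \cite{Ol}, \cite{GV} and \cite{Zy}.

Section 2 states and interprets the results. In section 3 we reduce $p$ to a real Laplace integral for every admissible $C^1$ drift. Section 4 proves the positive statements, and section 5 constructs the examples showing that they cannot be improved.

\section{Summary of results}

We call a continuous function $v$ \emph{admissible} if
\[
v=1\text{ on }[0,\infty),\qquad v(-1)=0,\qquad v\in C^1(-\infty,0]\ \text{ with }\ \tfrac12\le v'\le2 .
\]
Throughout, $v$ is admissible, $X_0>0$, $X\ne X_0$ and $t>0$. These are held fixed as $\eps\to0$, and $p$ means $p(\beta X,t)$. Let $X_-=\min(X,X_0)$, $X_+=\max(X,X_0)$, and
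\[
U=\frac{v^2}4,\qquad \Ul(a)=\min_{y\ge a}U(y),\qquad Z=\Ul(X),\qquad D=\frac12\int_X^{X_0}v(y)\,dy,
\]
\[
k(y,E)=\sqrt{U(y)-E},\qquad B(y,E)=\frac{(v(y)+2k(y,E))^{1/2}}{k(y,E)^{1/2}},
\]
with principal branches. A ray with real parameter $E$ travels at speed $2k(y,E)$.

The rays that go directly from $X_0$ to $X$ are described by the strictly convex function
\[
f_d(E)=D-Et-\int_{X_-}^{X_+}k(y,E)\,dy,\qquad E\le Z.
\]
Let $z_d$ be its minimizer and $F_d$ its minimum. Then $z_d<Z$ exactly when $t<t_*:=\int_{X_-}^{X_+}dy/(2k(y,Z))$. The time $t_*$ is infinite unless $-1<X<0$.

If $X>-1$ there are also rays that descend below $X_-$ and return. For $0\le z\le1/4$ let $\psi(z)\in[-1,0]$ be the turning point, defined by $U(\psi(z))=z$. For $0\le z\le Z$ put
\[
f(z)=D-zt-\Big(\int_{\psi(z)}^{X_0}+\int_{\psi(z)}^{X}\Big)k(y,z)\,dy ,
\]
and for $0<z<Z$ put $g(z)=B(X_0,z)B(X,z)/(8\pi\sqrt z)$. Then $f'(z)=T(z)-t$, where
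\begin{equation}\label{T}
T(z)=\frac{X_0+\max(X,0)}{\sqrt{1-4z}}+\Big(\int_z^{1/4}+\int_z^{Z}\Big)\frac{\psi'(w)\,dw}{2\sqrt{w-z}},\qquad \psi'(w)=\frac1{\sqrt w\,v'(\psi(w))},
\end{equation}
is the travel time of the ray. For $v=v_0$, the pair $(f,g)$ is the one denoted in \cite{ZK} by $(f,g)$ if $X>0$ and by $(\widetilde f,\widetilde g)$ if $X<0$. Finally, set
\[
F_r=\max_{0\le z\le z_d}f(z),\qquad F=\max(F_d,F_r),\qquad t_r=\inf\{t:F_r>F_d\},
\]
with $F_r=-\infty$ if $z_d<0$. Let $M(t)$ be the set where $F_r$ is attained.

\begin{lemma}\label{geo}
\begin{enumerate}
\item[(i)] We have $t_r\le t_*$, and $t_r$ is finite exactly when $X>-1$. Moreover $F_r<F_d$ for $t<t_r$, and $F_r>F_d$ for $t>t_r$.
\item[(ii)] Every $t_1>t_r$ has an open neighborhood $\Theta$ and a compact interval $J$ with $M(t)\subset\operatorname{int}J$ and $J\subset(0,z_d(t))$ for all $t\in\Theta$.
\item[(iii)] For $t>t_r$ we have $T=t$ on $M(t)$. The function $F$ is convex on $(t_r,\infty)$, with $F_t(t-)=-\max M(t)$ and $F_t(t+)=-\min M(t)$.
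\end{enumerate}
\end{lemma}

Thus the turning rays dominate exactly for $t>t_r$. We write $G_\eps=p\,e^{-F/\eps}$ for the true amplitude.

\begin{theorem}\label{thm1}
For every admissible $v$ the following hold.
\begin{enumerate}
\item[(i)] For $t<t_r$,
\[
G_\eps\to G_d:=\frac{B(X_+,z_d)}{2k(X_-,z_d)\,B(X_-,z_d)\sqrt{2\pi f_d''(z_d)}} .
\]
\item[(ii)] For $t>t_r$, with $J$ as in Lemma \ref{geo},
\begin{equation}\label{lap}
p\sim\frac1{\sqrt\eps}\int_Jg(z)\,e^{f(z)/\eps}\,dz .
\end{equation}
\item[(iii)] For almost every $t>t_r$, the set $M(t)$ is one point $z$, the derivative $F_{tt}$ exists, and $G_\eps\to g(z)\sqrt{2\pi F_{tt}}$.
\end{enumerate}
\end{theorem}

In particular $\eps\log p\to F$ for $t\ne t_r$, so $F$ is the only possible exponent in (\ref{ray}). We say that \emph{the ray form holds} at $t$ if $G_\eps$ has a finite positive limit. We call $t$ a \emph{transition time} if $F$ is not differentiable at $t$.

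A \emph{modulus} is a positive nondecreasing function $\omega$ on $(0,1]$ with $\omega(0+)=0$ and $\omega(h)/h$ nonincreasing. Put
\[
[v']_\omega=\sup_{-1\le y<y'\le0}\frac{|v'(y')-v'(y)|}{\omega(y'-y)} .
\]
A \emph{perturbation of $v_0$} is an admissible $v$ that equals $v_0$ outside $(-1,0)$. It has $v'(-1)=1$, so $[v']_\omega$ measures its distance from $v_0$. The next three theorems are our main results.

\begin{theorem}\label{thm2}
Let $\omega$ be a modulus.
\begin{enumerate}
\item[(i)] If $\int_0^1\omega(h)^2h^{-2}dh<\infty$ and $[v']_\omega<\infty$, the ray form holds for almost every $t$. The same is true if $v'$ has bounded variation on $[-1,0]$.
\item[(ii)] If the integral diverges, there are perturbations of $v_0$ with $[v']_\omega$ arbitrarily small and with the following property. For all $X_0>0$ and $X>-1$, $X\ne X_0$, the derivative $F_t$ increases only by jumps on $(t_r,\infty)$, and $G_\eps\to0$ for almost every $t>t_r$.
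\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm3}
Let $\omega$ be a modulus.
\begin{enumerate}
\item[(i)] If $\int_0^1\omega(h)h^{-3/2}dh<\infty$ and $[v']_\omega<\infty$, there is a dense open set of times on which $F$ is $C^2$ and the ray form holds.
\item[(ii)] If the integral diverges, there are perturbations of $v_0$ with $[v']_\omega$ arbitrarily small whose transition times are dense in $(t_r,\infty)$ for all $X_0>0$ and $X>-1$, $X\ne X_0$.
\end{enumerate}
\end{theorem}

Below the threshold we can say by how much (\ref{ray}) fails. Write $[v']_\alpha$ for the seminorm with $\omega(h)=h^\alpha$. For $\alpha=0$ it is finite for every admissible $v$.

\begin{theorem}\label{thm4}
Let $0\le\alpha<1/2$ and $\gamma=(1-2\alpha)/(6+4\alpha)$.
\begin{enumerate}
\item[(i)] If $[v']_\alpha<\infty$, then $\liminf_{\eps\to0}\eps^{-\gamma}G_\eps>0$ for every $t\ne t_r$.
\item[(ii)] There are perturbations of $v_0$ with $[v']_\alpha$ arbitrarily small such that
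\[
p=\eps^{\gamma+o(1)}e^{F/\eps}
\]
for all $X_0>0$ and $X>-1$, $X\ne X_0$, and for \emph{every} $t>t_r$.
\end{enumerate}
\end{theorem}

To compare the two integral tests, let $\omega(h)$ behave like $\sqrt h\,|\log h|^{-\theta}$ near $0$. For $\theta>1$ the classical picture holds on a dense open set of times. For $1/2<\theta\le1$ the transitions may be dense, yet the ray form still holds almost everywhere. For $0\le\theta\le1/2$ the ray form may fail at almost every $t>t_r$. The turning point of the dominant ray then changes only by jumps as $t$ grows.

The examples are explicit. For $\omega(h)=\sqrt h$, define $v$ on $[-1,0]$ by
\[
X=v-1+\delta\,\chi(v^2/4)\sum_{n\ge0}2^{-3n/2}\cos\Big(\frac{2^nv^2-\pi}4\Big),
\]
where $\delta>0$ is small and $\chi$ is smooth, positive on $(0,1/4)$ and zero elsewhere. All our examples are monotone, so the process moves in a convex potential with one minimum. By Theorem \ref{thm2}(i), no concave $v$ can serve in Theorem \ref{thm2}(ii) or \ref{thm4}(ii). The results are pointwise in $(X,t)$, and they concern the diffusion (\ref{sde}) rather than the discrete queue.

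\section{Analysis for general drifts}

Here we prove Lemma \ref{geo} and Theorem \ref{thm1}. The positive constants $c,C$ do not depend on $\eps$.

\begin{proof}[Proof of Lemma \ref{geo}]
The function $z_d$ is continuous and nondecreasing in $t$, and $\partial_tF_d=-z_d$. If $X\le-1$ then $z_d<0$ always, so $t_r=\infty$. Let $X>-1$. Whenever $z_d\ge0$,
\begin{equation}\label{end}
f(z_d)=F_d-2\int_{\psi(z_d)}^{X_-}k(y,z_d)\,dy\le F_d,
\end{equation}
with strict inequality if $t<t_*$. If $t>t_*$, then $z_d=Z<1/4$, $f(Z)=F_d$ and $f'(Z-)=t_*-t<0$, so $F_r>F_d$. If $X\ge0$, then $z_d\to1/4$ and $F_d\to-\infty$ as $t\to\infty$, while $f(0)$ does not depend on $t$. Hence $t_r\le t_*$ and $t_r<\infty$.

Suppose that at time $t_1$ either $F_r>F_d$, or $F_r=F_d$ and $t_1<t_*$. By (\ref{end}), $F_r$ is attained at some $z<z_d(t_1)$. Since $\partial_t(f(z)-F_d)=z_d-z>0$ for $t\ge t_1$, we have $F_r>F_d$ at all later times. This proves (i).

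For $t_1>t_r$, neither $z_d$ nor $0$ lies in $M(t_1)$, by (\ref{end}) and $T(0+)=\infty$. Continuity gives (ii). On $\Theta$ the function $F=\max_Jf$ is a maximum of affine functions of $t$ with slopes $-z$, attained at interior points. This gives (iii).
\end{proof}

For $\Re E<1/4$, let $u(y)$ be the $C^1$ solution of
\begin{equation}\label{ode}
\eps^2u''=\big(U-E-\tfrac12\eps v'\big)u
\end{equation}
that equals $\exp(-y\sqrt{1/4-E}/\eps)$ for $y\ge0$. It is analytic in $E$. Where $u\ne0$, the function $m=-\eps u'/u$ satisfies $\eps m'=m^2-k^2+\eps v'/2$. We need estimates for $u$ that do not involve $v''$.

\begin{lemma}\label{wkb}
\begin{enumerate}
\item[(i)] If $-1<a<0$ and $\Re E\le U(a)$, then $|u|$ is positive and nonincreasing on $[a,\infty)$.
\item[(ii)] Put $\mu(s)=\min\{1,\inf_{s'\ge s}|k(s',E)|\}$. Suppose that $\Re E\le\Ul(y)$ and $\mu(y)^3\ge8\eps$. Then on $[y,\infty)$ we have $u\ne0$, $|m-k|\le2\eps/\mu^2$ and $\Re m\ge|k|/3$. For $y'\ge y$,
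\begin{equation}\label{wkbf}
\frac{u(y')}{u(y)}=\frac{B(y',E)}{B(y,E)}\exp\Big(-\frac1\eps\int_y^{y'}k+\mathcal E\Big),\qquad
|\mathcal E|\le\frac{2\eps}{\mu(y)^3}+3\eps\int_{\min(y,0)}^0\frac{ds}{\mu(s)^5}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $r=v/2-m$ satisfies $\eps r'=-r^2+vr-E$. On $[0,\infty)$,
\[
\Re r\le\tfrac12\big(1-\sqrt{1-v(a)^2}\big)<v(a)/2 .
\]
At a point $y>a$ with $\Re r=v(a)/2$ we would have $\eps\,\Re r'\ge v(a)(v(y)-v(a))/2>0$. So this level cannot be reached as $y$ decreases from $0$. Hence $\Re m>0$, and $|u|$ grows as $y$ decreases to $a$. In particular no zero of $u$ is met.

(ii) The difference $\rho=m-k$ vanishes on $[0,\infty)$ and satisfies
\begin{equation}\label{rho}
\eps\rho'=2k\rho+\rho^2+\eps b,\qquad b=v'/2-k'=2k(\log B)'.
\end{equation}
Here $k'=vv'/(4k)$. To the right of $-1$ we have $|v|\le1$. Points to the left of $-1$ occur only if $\Re E\le0$, and then $|k|\ge|v|/2$. Thus $|k'|\le1/\mu$ and $|b|\le2/\mu$. Also $\Re k\ge|k|/\sqrt2$.

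Fix $s\in[y,0]$ and write $\mu=\mu(s)$. At a point of $[s,0]$ where $|\rho|=2\eps/\mu^2$, equation (\ref{rho}) gives
\[
\eps|\rho|'\ge(2\sqrt2-2)\eps/\mu-4\eps^2/\mu^4>0 .
\]
Again this level cannot be reached from the right. So $|\rho|\le2\eps/\mu^2\le|k|/4$, which excludes zeros of $u$ and gives $\Re m\ge|k|/3$.

Finally, divide (\ref{rho}) by $2\eps k$ and integrate by parts. This yields (\ref{wkbf}) with
\[
\mathcal E=-\Big[\frac\rho{2k}\Big]_y^{y'}-\int_y^{y'}\frac{\rho k'}{2k^2}+\int_y^{y'}\frac{\rho^2}{2\eps k},
\]
and the bound on $\mathcal E$ follows from those on $\rho$ and $k'$.
\end{proof}

The next lemma is the analytic form of the decomposition at the path minimum $a$.

\begin{lemma}\label{rep}
Fix $E_0<0$. For small $\eps$ we have $p=\Pi(-\infty,X_-)$, where
\[
\Pi(a_0,a_1)=\frac1{\sqrt\eps}\int_{a_0}^{a_1}P(a)\,da,\qquad
P(a)=\frac1{2\pi\eps}\int_{\mathbb R}e^{(D-Et)/\eps}\,\frac{u(X_0)u(X)}{u(a)^2}\,d\sigma,
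\]
and $E=E_0+i\sigma$. The value of $P(a)$ is unchanged if $E_0$ is replaced by another fixed negative number or, when $a>-1$, by any $E_0\le U(a)$ with $E_0<1/4$.
\end{lemma}

\begin{proof}
The process $X_d/\beta$ has generator $\eps\partial^2-v\partial$ and density $p/\sqrt\eps$, which is continuous in $t>0$. We use the standard resolvent formula \cite[Chapter II]{BS}. For real $E\le E_0$, let $\Phi_\uparrow,\Phi_\downarrow$ be the positive increasing and decreasing solutions of $\eps\Phi''-v\Phi'=-E\Phi/\eps$, and let $\mathcal W=\Phi_\uparrow'\Phi_\downarrow-\Phi_\uparrow\Phi_\downarrow'$. Then
\[
\int_0^\infty e^{Et/\eps}\frac p{\sqrt\eps}\,dt=\frac{\Phi_\uparrow(X_-)\Phi_\downarrow(X_+)}{\eps\,\mathcal W(X)} .
\]
With $V(y)=\int_{-1}^yv\ge0$ we may take $\Phi_\downarrow=e^{V/2\eps}u$ and $\mathcal W=e^{V/\eps}$, so that $(\Phi_\uparrow/\Phi_\downarrow)'=u^{-2}$. By Lemma \ref{wkb}(ii), $\Phi_\downarrow\to\infty$ at $-\infty$. The transform therefore equals
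\[
\frac{e^{D/\eps}}\eps\int_{-\infty}^{X_-}\frac{u(X_0)u(X)}{u(a)^2}\,da .
\]
For $\Re E\le E_0$, the same lemma bounds the integrand in absolute value by $\exp(-|E|^{1/2}(X_0+X-2a)/3\eps)$. So the identity extends analytically to these $E$. Since $X\ne X_0$, the bound also justifies Laplace inversion and Fubini's theorem.

The line may be moved by Cauchy's theorem. Indeed $u(a)\ne0$ in the strip crossed, by Lemma \ref{wkb}, and for $|\sigma|\ge1$ the bound holds there with $|\sigma|$ in place of $|E|$.
\end{proof}

We first treat the values of $a$ near $X_-$, and those near or below $-1$. We set $\Ul(-\infty)=0$.

\begin{lemma}\label{outer}
\begin{enumerate}
\item[(i)] If $-\infty\le a_1<X_-$ and $\Ul(a_1)>z_d$, then $\Pi(a_1,X_-)\sim G_de^{F_d/\eps}$.
\item[(ii)] If $X>-1$, then $\limsup_{a_0\downarrow-1}\limsup_{\eps\to0}\eps\log|\Pi(-\infty,a_0)|\le f(0)$.
\end{enumerate}
\end{lemma}

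\begin{proof}
(i) Take $E_0=z_d$. Then $\mu\ge c$ to the right of $a_1$, uniformly in $\sigma$, and (\ref{wkbf}) gives
\[
\Pi(a_1,X_-)=\frac1{2\pi\sqrt\eps}\int_{\mathbb R}\frac{B(X_+,E)}{B(X_-,E)}\,e^{f_d(E)/\eps+O(\eps)}\bigg[\frac1\eps\int_{a_1}^{X_-}\exp\Big(-\frac2\eps\int_a^{X_-}m\Big)da\bigg]d\sigma .
\]
The quotient of the $B$'s and the bracket are bounded. The bracket tends to $1/(2k(X_-,z_d))$ as $\eps,\sigma\to0$. Moreover $f_d'(z_d)=0$ and $\Re f_d(E)\le F_d-c\min(\sigma^2,|\sigma|^{1/2})$. Substitute $\sigma=\sqrt\eps\,\sigma'$ and use dominated convergence.

(ii) Take $E_0=-\eta<0$, and estimate in the same way after splitting the quotients of $u$ at $a_0$. This gives
\[
|\Pi(-\infty,a_0)|\le C\exp\frac1\eps\Big[D+\eta t-\Big(\int_{a_0}^{X_0}+\int_{a_0}^X\Big)k(y,-\eta)\,dy\Big].
\]
The bracket tends to $f(0)$ as $a_0\downarrow-1$ and $\eta\downarrow0$.
\end{proof}

For the remaining values of $a$ we need
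\[
\mathcal A(\tau)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{-i\tau\xi}}{\Ai(i\xi)^2}\,d\xi .
\]
This function is bounded and continuous. We have $\mathcal A(0)=1$, because $\Ai^{-2}=\pi(\mathrm{Bi}/\Ai)'$ and $\mathrm{Bi}/\Ai\to\pm i$ at $\pm i\infty$.

\begin{lemma}\label{turn}
Let $0<z_0<z_1\le Z$ with $z_1<1/4$. For $z\in[z_0,z_1]$ put $a=\psi(z)$ and $\kappa=U'(a)$. Then $|P(a)|\le C\eps^{-1/6}e^{f(z)/\eps}$. If $z_1<Z$, then uniformly in $z$
\begin{equation}\label{Pa}
P(a)=\kappa\,g(z)\,e^{f(z)/\eps}\Big[\mathcal A\big(\kappa^{2/3}\eps^{-1/3}f'(z)\big)+o(1)\Big].
\end{equation}
\end{lemma}

\begin{proof}
All estimates below are uniform in $z$. Let $\ell=(\eps^2/\kappa)^{1/3}$. Take $E_0=z$ and write $E=z-\kappa\ell\zeta$ with $\zeta=i\xi$. Put $k_0=k(\cdot,z)$ and $y_L=a+L\ell$. On $[a,0]$ we have $\mu(s)^2\ge c(s-a)$. Hence for large fixed $L$, formula (\ref{wkbf}) applies from $y_L$ onwards, with $|\mathcal E|\le CL^{-3/2}$ for all $\xi$.

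\emph{Upper bounds.} Fix such an $L\ge6$. On $(a,\infty)$ the modulus $|k|$ is nondecreasing, $\Re k\ge k_0$, and $|B|^2=|2+v/k|$ is comparable to $1+1/|k|$. Also $\int_a^{y_L}k_0=O(\eps)$. Using Lemma \ref{wkb}(i) on $[a,y_L]$ and (\ref{wkbf}) beyond, we get
\begin{equation}\label{b1}
\Big|\frac{u(y)}{u(a)}\Big|\le C\exp\Big(-\frac1\eps\int_a^yk_0\Big),\qquad y\ge a .
\end{equation}
If $y-a\ge c$, we gain two factors. First, $|k(y_L,E)|\le C\eps^{1/3}(1+|\xi|)^{1/2}$, so
\[
|B(y,E)/B(y_L,E)|\le C\eps^{1/6}(1+|\xi|)^{1/4}.
\]
Second, $|k|\ge(\kappa\ell|\xi|)^{1/2}$ everywhere. So for $|\xi|\ge C$, Lemma \ref{wkb}(ii) applies from $a$ itself and gives $|u(y_L)/u(a)|\le e^{-L|\xi|^{1/2}/3}$. Thus
\begin{equation}\label{b2}
\Big|\frac{u(y)}{u(a)}\Big|\le C\eps^{1/6}e^{-|\xi|^{1/2}}\exp\Big(-\frac1\eps\int_a^yk_0\Big),\qquad y-a\ge c .
\end{equation}
Since $|d\sigma|=\kappa\ell\,d\xi$, the bound on $P(a)$ follows from (\ref{b2}) at $X_0$ and (\ref{b1}) at $X$.

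\emph{The limit.} Let $z_1<Z$, and fix $\xi$ and $y\in\{X,X_0\}$. The function $w(s)=u(a+\ell s)/u(a)$ has $w(0)=1$ and $|w|\le1$ on $[0,\infty)$. By (\ref{ode}) and the uniform continuity of $U'$, it satisfies $w''=(s+\zeta+o(1))w$ on compact sets. By the Arzel\`a--Ascoli theorem it has locally uniform limit points, and each is a bounded solution of Airy's equation. Hence
\[
u(y_L)/u(a)\to\Ai(L+\zeta)/\Ai(\zeta).
\]
Next, $B(y,E)\sim B(y,z)$ and $B(y_L,E)\sim v(a)^{1/2}(\kappa\ell)^{-1/4}(L+\zeta)^{-1/4}$.

To treat the exponent, put $k_1=k_0+\kappa\ell\zeta/(2k_0)$. Then
\[
|k-k_1|=\frac{|k-k_0|^2}{2k_0}\le\frac{(\kappa\ell\xi)^2}{8k_0^3}.
\]
After the substitution $a+\ell s$, this dominates the first integrand below by $C\xi^2s^{-3/2}$. We obtain
\begin{align*}
\frac1\eps\int_{y_L}^y(k-k_1)&\to\int_L^\infty\Big(\sqrt{s+\zeta}-\sqrt s-\frac\zeta{2\sqrt s}\Big)ds=\tfrac23L^{3/2}+\zeta\sqrt L-\tfrac23(L+\zeta)^{3/2},\\
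\frac1\eps\int_a^{y_L}k_1&\to\tfrac23L^{3/2}+\zeta\sqrt L .
\end{align*}
Combine these limits with (\ref{wkbf}), letting $\eps\to0$ and then $L\to\infty$. Since $\Ai(s)s^{1/4}e^{2s^{3/2}/3}\to1/(2\sqrt\pi)$ along $s=L+\zeta$, the result is
\[
\frac{u(y)}{u(a)}\sim\frac{(\kappa\ell)^{1/4}B(y,z)}{2\sqrt{\pi v(a)}\,\Ai(\zeta)}\exp\Big(-\frac1\eps\int_a^yk_1\Big).
\]
Multiply the formulas for $y=X_0$ and $y=X$ and integrate over $\xi$, using (\ref{b2}) for domination. As $(\kappa\ell)^{3/2}=\kappa\eps$ and $v(a)=2\sqrt z$, this gives (\ref{Pa}).
\end{proof}

To remove the factor $\mathcal A$ we need the local regularity of $T$. For continuous $q$ of compact support define the half-order integral
\[
Iq(z)=\int_0^\infty q(z+r)\,r^{-1/2}dr .
\]

\begin{lemma}\label{abel}
If $\psi'-q$ is $C^\infty$ on an open subinterval of $(0,Z)$, then so is $T-Iq$. Uniformly on compact subsets of $(0,Z)$ we have $T(z+h)-T(z)=o(|h|^{1/2})$. If $[v']_\alpha<\infty$ with $0\le\alpha<1/2$, this difference is $O(|h|^{\alpha+1/2})$.
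\end{lemma}

\begin{proof}
The first claim follows from (\ref{T}), since the kernel is smooth for $w>z$ and $I$ commutes with differentiation. For the others, let $q$ be $\psi'$ times a smooth cutoff, and let $\omega_q$ be its modulus of continuity, which is bounded. The function $K(r)=(r-1)^{-1/2}1_{r>1}-r^{-1/2}$ is integrable on $(0,\infty)$, is $O(r^{-3/2})$ at infinity, and has integral zero. Therefore, for $h>0$,
\[
|Iq(z+h)-Iq(z)|=\sqrt h\,\Big|\int_0^\infty\big(q(z+hr)-q(z)\big)K(r)\,dr\Big|\le\sqrt h\int_0^\infty\omega_q(hr)|K(r)|\,dr .
\]
Both estimates follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(i) and (ii)]
If $z_d<0$, apply Lemma \ref{outer}(i) with $a_1=-\infty$. Otherwise $X>-1$. By (\ref{end}), Lemma \ref{geo} and $T(0+)=\infty$, both $f(z_d)$ and $f(0)$ are less than $F$. If $z_d<Z$, choose $z_1\in(z_d,Z)$ with $f<F$ on $[z_d,z_1]$. If $z_d=Z$, put $z_1=Z$. For small $z_0>0$ write
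\[
p=\Pi(-\infty,\psi(z_0))+\Pi(\psi(z_0),\psi(z_1))+\Pi(\psi(z_1),X_-).
\]
By Lemma \ref{outer}, the first term is exponentially smaller than $e^{F/\eps}$. The last is zero if $z_1=Z$, and is asymptotic to $G_de^{F_d/\eps}$ otherwise.

If $t<t_r$, then $f<F$ on $[z_0,z_1]$, and the middle term is negligible by Lemma \ref{turn}. This proves (i).

If $t>t_r$, the same bounds show that only $z\in J$ contributes. There we insert (\ref{Pa}) and use $\kappa\,da=dz$. It remains to show, for each $\eta>0$, that the set $\{|f'|>\eta\eps^{1/3}\}$ carries a vanishing fraction of $\int_Je^{f/\eps}dz$. We may discard a neighborhood of the endpoints of $J$, where $f<F$.

Fix $L>0$. By Lemma \ref{abel}, $f'$ varies by $o(\eps^{1/3})$ over a distance $L\eps^{2/3}$. So for small $\eps$, translating the set $\{f'>\eta\eps^{1/3}\}$ to the right by $L\eps^{2/3}$ raises $f$ by at least $L\eta\eps/2$. That set thus carries a fraction at most $e^{-L\eta/2}$. Translation to the left handles $\{f'<-\eta\eps^{1/3}\}$. Since $L$ is arbitrary, (\ref{lap}) follows.
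\end{proof}

We shall use two facts about a real function that is differentiable on a set $A$ (see \cite{SV}). If its derivative vanishes on $A$, the image of $A$ is null. If the image of $A$ is null, the derivative vanishes almost everywhere on $A$.

\begin{proof}[Proof of Theorem \ref{thm1}(iii)]
Take $\Theta$ and $J$ from Lemma \ref{geo}. Let $z(t)=\max M(t)$, which is decreasing, and let $\mathcal K=\bigcup_{t\in\Theta}M(t)$, which is $\sigma$-compact. For almost every $t$ the derivative $Q=-z'(t)=F_{tt}\ge0$ exists, and then $M(t)$ is one point $z$. By the second fact above, we may also assume that $z$ is a density point of $\mathcal K$ if $Q>0$.

For small $y$ and $\tau$,
\begin{equation}\label{leg}
f(z+y)-F(t)\le F(t+\tau)-F(t)+(z+y)\tau=y\tau+\tfrac12Q\tau^2+o(\tau^2),
\end{equation}
where $f$ is evaluated at time $t$. Equality holds if $z+y\in M(t+\tau)$. For $Q'>Q$, the choice $\tau=-y/Q'$ gives $f(z+y)-F\le-y^2/(2Q')$ for small $y$. By (\ref{lap}), $\limsup G_\eps\le g(z)\sqrt{2\pi Q}$.

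Now let $Q>0$ and $z+y\in\mathcal K$. Then $z+y\in M(t+\tau)$ with $\tau=T(z+y)-t$, which tends to $0$ with $y$. Moreover $y=-Q\tau+o(\tau)$. Equality in (\ref{leg}) gives $f(z+y)-F=-(1+o(1))y^2/(2Q)$. Integrating over $\mathcal K$, which has density one at $z$, gives the matching lower bound.
\end{proof}

\section{Analysis for regular drifts}

We prove part (i) of Theorems \ref{thm2}--\ref{thm4}. For $t<t_r$ the exponent $F=F_d$ is smooth and Theorem \ref{thm1}(i) applies, so let $t>t_r$. By Lemma \ref{abel}, near $J$ the travel time $T$ differs by a smooth function from $Iq$, where $q$ is $\psi'$ times a smooth cutoff. By (\ref{T}), $q$ has modulus of continuity at most $C\omega$ if $[v']_\omega<\infty$, and it has bounded variation if $v'$ does.

\begin{proof}[Proof of Theorem \ref{thm2}(i)]
The integral condition gives $\int_0^1\|q(\cdot+h)-q\|_2^2\,h^{-2}dh<\infty$. By Plancherel's theorem, $\int|\xi||\widehat q(\xi)|^2d\xi<\infty$. On smooth functions, $q\mapsto(Iq)'$ is a Fourier multiplier of absolute value $\sqrt{\pi|\xi|}$. Mollifying $q$, we conclude that $Iq$ has a weak derivative in $L^2$. If instead $q$ has bounded variation, then $Iq$ has the locally integrable weak derivative $\int_{w>z}(w-z)^{-1/2}dq(w)$.

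In both cases $T$ is absolutely continuous on $J$, so it maps null sets to null sets. Let $A=\{t\in\Theta:z'(t)=0\}$. Then $z(A)$ is null, and hence so is $A=T(z(A))$. Thus $F_{tt}>0$ almost everywhere, and Theorem \ref{thm1}(iii) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}(i)]
For smooth $q$, integration by parts gives
\[
(Iq)'(z)=\frac12\int_0^\infty\big(q(z+r)-q(z)\big)r^{-3/2}dr .
\]
Under the present condition, the right side converges uniformly along mollifications of $q$. So $T$ is $C^1$ on $J$.

At almost every $t$ the derivative $z'(t)$ exists, and $T(z(t))=t$ then forces $T'(z(t))<0$. For all nearby times $t'$, the set $M(t')$ lies in an interval around $z(t)$ on which $T'<0$. It is therefore the single point $T^{-1}(t')$, where $T^{-1}$ is the local inverse. So $F$ is $C^2$ near $t$, and Laplace's method in (\ref{lap}) gives the ray form at every such $t'$.
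\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}(i)]
At $z\in M(t)$ we have $f'(z)=0$, so Lemma \ref{abel} gives $f(z+y)\ge F-C|y|^{\alpha+3/2}$. Restricting (\ref{lap}) to $|y|\le\eps^{2/(3+2\alpha)}$ yields $G_\eps\ge c\,\eps^{2/(3+2\alpha)-1/2}=c\,\eps^\gamma$.
\end{proof}

\section{Analysis for rough drifts}

We now prove part (ii) of Theorems \ref{thm2}--\ref{thm4}. Since $T$ is affine in $\psi$, it is convenient to perturb $\psi$ rather than $v$.

Fix $\chi\in C^\infty(\mathbb R)$, positive on $(0,1/4)$ and zero elsewhere. Given $\lambda_n\ge1$ and $c_n\ge0$ with $\sum c_n\lambda_n^{-1/2}<\infty$, put
\[
\varphi=\delta\sum_nc_n\varphi_n,\qquad \varphi_n(z)=\pi^{-1/2}\lambda_n^{-3/2}\chi(z)\cos(\lambda_nz-\pi/4).
\]
Then $\varphi$ is $C^1$. For small $\delta>0$, the equation $y=v-1+\varphi(v^2/4)$ with $0\le v\le1$ defines a perturbation $v(y)$ of $v_0$. It satisfies $\psi(z)=2\sqrt z-1+\varphi(z)$ and $1/v'=1+\frac12v\,\varphi'(v^2/4)$. Hence on $[-1,0]$
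\begin{equation}\label{mod}
|v'(y)-v'(y')|\le C\delta\sum_nc_n\lambda_n^{-1/2}\min(1,\lambda_n|y-y'|),
\end{equation}
with $C$ independent of $\delta$. This drift does not depend on $X$, $X_0$ or $t$.

\begin{lemma}\label{form}
For this drift and any $t>t_r$, the function $H=(f-F)/(\delta\chi)$ on $J$ has the form
\begin{equation}\label{H}
H(z)=R(z)+\sum_nc_n\lambda_n^{-2}(\cos\lambda_nz-1),\qquad R\in C^2(J).
\end{equation}
It satisfies $H\le0$, with equality exactly on $M(t)$.
\end{lemma}

\begin{proof}
By Lemma \ref{abel} with $q=\varphi'$, the difference $f-I\varphi$ is smooth on $(0,Z)$. The function $r\mapsto(\chi(z+r)-\chi(z))r^{-1/2}$ has uniformly bounded variation on $[0,1]$. So, uniformly for $z\in[0,1/4]$,
\[
\int_0^1\chi(z+r)e^{i\lambda r}r^{-1/2}dr=\chi(z)\sqrt{\pi/\lambda}\;e^{i\pi/4}+O(\lambda^{-1}).
\]
Also $\varphi_n''=-\lambda_n^2\varphi_n+O(\lambda_n^{-1/2})$, with support in $[0,1/4]$. Therefore $(I\varphi_n)''=-\chi\cos\lambda_nz+O(\lambda_n^{-1/2})$. It follows that
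\[
I\varphi_n-\lambda_n^{-2}\chi\,(\cos\lambda_nz-1)
\]
has norm $O(\lambda_n^{-1/2})$ in $C^2[0,1/4]$. Multiply by $c_n$, sum, and divide by $\chi$.
\end{proof}

For Theorems \ref{thm2} and \ref{thm3} we take $\lambda_n=2^n$, $n\ge0$, and fit the coefficients to $\omega$.

\begin{lemma}\label{sel}
Let $\nu\in\{1,2\}$, and let $\omega$ be a modulus with $\int_0^1(\omega(h)/\sqrt h)^\nu\,dh/h=\infty$. There are $c_n\in[0,1]$ with $\sum c_n^\nu=\infty$ and
\[
\sum_nc_n2^{-n/2}\min(1,2^nh)\le C\omega(h),\qquad 0<h\le1 .
\]
\end{lemma}

\begin{proof}
Put $w_n=\min(1,2^{n/2}\omega(2^{-n}))$. Then $\sum w_n^\nu=\infty$, and the monotonicity properties of $\omega$ give $w_n\le2^{|n-j|/2}w_j$. Call $n$ \emph{good} if $w_l\le2^{|l-n|/4}w_n$ for all $l$. Let $c_n=w_n$ for good $n$, and $c_n=0$ otherwise.

Given $j$, choose $n$ to maximize $w_n2^{-|n-j|/4}$. This $n$ is good by the triangle inequality, and $w_j\le2^{-|n-j|/4}c_n$. Hence $\sum w_j^\nu\le C\sum c_n^\nu$, and the latter sum diverges.

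If $n_0$ is the first good index with $n_0\ge j$, then
\[
\sum_{n\ge j}c_n2^{-(n-j)/2}\le w_{n_0}2^{-(n_0-j)/2}\sum_{n\ge n_0}2^{-(n-n_0)/4}\le Cw_j .
\]
The indices $n<j$ are treated symmetrically. Multiplying by $2^{-j/2}$ gives the required inequality at $h=2^{-j}$, and hence for all $h$.
\end{proof}

With these coefficients, (\ref{mod}) gives $[v']_\omega\le C\delta$. Let
\[
S_N(z)=\sum_{n\le N}c_n\cos2^nz,\qquad \mathcal B=\{z\in(0,1/4):\inf_NS_N(z)>-\infty\}.
\]
We claim that
\begin{equation}\label{MB}
M(t)\subset\mathcal B\qquad\text{for all }t>t_r .
\end{equation}
Indeed, at $z\in M(t)$ we have $H(z+h)+H(z-h)-2H(z)\le0$ for small $h$. With $h=2^{-N}$ and $N$ large, (\ref{H}) turns this into
\[
\sum_nc_n\cos(2^nz)\Big(\frac{\sin2^{n-N-1}}{2^{n-N-1}}\Big)^2\ge-C .
\]
The squared factor is $1+O(4^{n-N})$ for $n\le N$, and $O(4^{N-n})$ for $n>N$. So the sum differs from $S_N(z)$ by a bounded amount, which proves (\ref{MB}).

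\begin{proof}[Proof of Theorem \ref{thm2}(ii)]
Take $\nu=2$. The theorem of Salem and Zygmund \cite{SZ} says the following. If $(c_n)$ is bounded and $\sum c_n^2=\infty$, then $S_N/(\frac12\sum_{n\le N}c_n^2)^{1/2}$ is asymptotically standard normal under normalized Lebesgue measure on any subset of $(0,2\pi)$ of positive measure. Hence none of the sets $\{\inf_NS_N\ge-L\}$ has positive measure, and $\mathcal B$ is null.

By (\ref{MB}), the decreasing function $z(t)=-F_t(t-)$ has null range. The interval between any two of its values is covered by its range and the gaps left by its jumps. So the jumps account for its entire variation. In particular $F_{tt}=0$ almost everywhere, and Theorem \ref{thm1}(iii) gives $G_\eps\to0$ for almost every $t>t_r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}(ii)]
Take $\nu=1$. At $z=2\pi2^{-j}(l+1/3)$, with integers $j,l\ge0$, we have $\cos2^nz=-1/2$ for all $n\ge j$. So $S_N(z)\to-\infty$. These points are dense, so $\mathcal B$ contains no interval.

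Suppose that an open subinterval of $(t_r,\infty)$ contained no transition time. There $z(t)$ would be continuous, and it is injective because $T(z(t))=t$. Its range would contain an interval, contradicting (\ref{MB}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}(ii)]
Now take $\lambda_n=n!$ and $c_n=n^{-2}\lambda_n^{1/2-\alpha}$ for $n\ge1$. Since $\min(1,r)\le r^\alpha$, (\ref{mod}) gives $[v']_\alpha\le C\delta$. Note that $c_n/c_{n-1}\sim n^{1/2-\alpha}\to\infty$.

Fix $t>t_r$ and a compact interval $J'\subset\operatorname{int}J$ that contains $M(t)$ in its interior. We estimate the size of the set where $H$ is nearly maximal. Below, $n$ is large.

Let $H_n$ be the right side of (\ref{H}) with the sum stopped at index $n$, and let $\Lambda_n=2\pi\lambda_n^{-1}\mathbb Z$. Then $H\le H_n\le H_{n-1}$, and uniformly on $J$
\[
H_n''=-c_n\big(\cos\lambda_nz+o(1)\big).
\]
Since $\lambda_{n+1}$ divides all later frequencies, $H_n=H\le0$ on $\Lambda_{n+1}\cap J$. Linear interpolation between these points, with $|H_n''|\le2c_n$, gives
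\begin{equation}\label{en}
H_n\le e_n:=\pi^2c_n\lambda_{n+1}^{-2}\qquad\text{on }J'.
\end{equation}
The numbers $e_n$ decrease, and so do the sets $A_n=\{z\in J':H(z)\ge-e_n\}$.

Call an interval of radius $1/\lambda_n$ centered on $\Lambda_n$ an \emph{$n$-cell}. On $A_n$ we have
\[
c_n\lambda_n^{-2}(1-\cos\lambda_nz)=H_{n-1}-H_n\le2e_{n-1},
\]
so $1-\cos\lambda_nz\le2\pi^2c_{n-1}/c_n\to0$. Thus $A_n$ is covered by $n$-cells.

On an $n$-cell, $H_n''\le-c_n/2$, because $\cos1>1/2$. If $z,z'\in A_n$ lie in one $n$-cell, then at their midpoint $H_n\ge-e_n+c_n|z-z'|^2/16$. By (\ref{en}), $|z-z'|<18/\lambda_{n+1}$. So the part of $A_n$ in one $n$-cell meets at most four $(n+1)$-cells. By induction, $A_n$ meets at most $C4^n$ of the $n$-cells, and its measure is at most $C4^n/n!$.

Put $s=\alpha+3/2$. Both $\log e_n$ and $\log e_{n+1}$ are asymptotic to $-s\log n!$. Choosing $n$ with $e_{n+1}<r\le e_n$, we obtain
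\[
\big|\{z\in J':H(z)\ge-r\}\big|\le r^{1/s+o(1)},\qquad r\to0 .
\]
Take $r=\eps\log^2\eps$. On the rest of $J$ we have $e^{(f-F)/\eps}\le e^{-c\log^2\eps}$, which is smaller than every power of $\eps$. Hence (\ref{lap}) gives
\[
G_\eps\le\eps^{1/s-1/2+o(1)}=\eps^{\gamma+o(1)}.
\]
The matching lower bound is Theorem \ref{thm4}(i).
\end{proof}

\end{document}
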